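\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Dense Precision Matrices with Many Hidden Factors: Optimal Rates and the Exact Signal Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hidden factors make a precision matrix dense. We study how accurately all its $p$ rows can be estimated from $n$ observations when the number of factors $K$ grows. Let $\xi$ be the signal-to-noise ratio, and let $L\ll\xi$ bound the squared length of the loading vectors. When $\xi$ exceeds a multiple of $p/n$, the minimax rate in maximum row-wise $l_2$ norm is $\sqrt{\log p/n}+\sqrt{Lp/n}/\xi$, and it is attained under sub-Gaussian tails with $K$ as large as a constant fraction of $n$. For weaker signals, Gaussian data and $\log n\ll K\ll n$, we find the exact minimax exponent. Below the spectral detection threshold, where $\theta=\xi\sqrt{n/p}<1$, the diagonal entries cost $L$ times a power of $1/n$ with exponent $(2/\pi)\arctan\sqrt\theta$. For bounded $L$, consistent estimation is therefore possible if and only if $\xi\gg\sqrt{p/n}/\log^2n$. For loadings with bounded entries and $K=n^\kappa$, $0<\kappa<1/2$, the threshold is $\tan^2(\pi\kappa/2)\sqrt{p/n}$, including the constant.
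\end{abstract}

\noindent{\bf Keywords}: Precision Matrix, Factor Models, Weak Factors, Minimax Rate, Analytic Continuation

\section{Introduction}

The inverse covariance matrix of a large panel determines its minimum variance portfolio and its partial correlation network. If the outcomes share hidden factors, this matrix is typically dense, and methods built on sparse rows do not apply. Estimation must then rely on the factor structure. This raises the question of how strong, and how few, the factors have to be.

Caner, Capponi, Daniele and Stojnic (2025), henceforth CCDS, give sufficient conditions. Their main result, Theorem 3, shows that a class of projection-based estimators is consistent for all rows at once in an exact factor model. Its assumptions require $K^3\ll n$, a signal-to-noise ratio $\xi\gg K^3(p/n)\log p$, and loadings that tend to zero. We keep their model, loss and signal-to-noise ratio, construct different estimators, and prove matching lower bounds.

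We obtain three results. First, under sub-Gaussian tails we prove a smaller error bound than that of CCDS under weaker assumptions. The loadings need not vanish, $K$ may be proportional to $n$, and the bound is optimal up to a constant. Second, for Gaussian data we estimate the rows at much weaker signals, including $\xi<\sqrt{p/n}$, where the factors need not produce any outlying sample eigenvalue. Third, we show that the exponent of this second rate cannot be improved when $K\gg\log n$. Together these results locate the signal threshold for consistency with many factors.

{\bf Previous Literature:} The closest work is CCDS, which builds on the regression bounds of Bing et al.\ (2021). For a fixed number of pervasive factors, Fan et al.\ (2013) obtain the spectral norm rate $\sqrt{\log p/n}+p^{-1/2}$, and they also allow sparse error correlations. Bai and Ng (2023) and Fan et al.\ (2024) treat weaker factors, in regimes where principal components remain consistent. The threshold $\sqrt{p/n}$ goes back to Baik et al.\ (2005). Our first estimator combines iterative correction of the diagonal, as in principal factor analysis and Zhang et al.\ (2022), with a Nystr\"om approximation (see Halko et al., 2011).

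A diagonal entry of the precision matrix is the reciprocal of a residual variance. Verzelen and Gassiat (2018) recognized that estimating such a variance under an unknown design covariance is a moment problem, and Kong and Valiant (2018) solved it by polynomial approximation for fixed accuracy. See also Hong et al.\ (2026). Our second estimator shares this viewpoint. It uses contour integrals of resolvents, following Mestre (2008) and Deitmar (2025). Lu (2026) uses spectral filters and contours for linear functionals when $p$ and $n$ are proportional. Fractional exponents are classical in analytic continuation from noisy values (Trefethen, 2020), and Polyanskiy et al.\ (2017) derive minimax exponents for a discrete problem by complex analysis.

Section 2 gives the model and Section 3 the estimators. Section 4 contains the results, and Section 5 concludes. Appendix A has the main proofs. Appendix B proves the population formula and states the published tools that we use.

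\section{Model and Assumptions}

We observe the $n\times p$ matrix
\[
Y=FA'+U,
\]
where $F$ is $n\times K$ with rows $f_t'$, $A$ is $p\times K$ with rows $a_j'$, and $U$ has rows $u_t'$. Write $y_j$ for column $j$ of $Y$. The subscript $-j$ means that outcome $j$ is deleted. We absorb the factor covariance into $A$. With $D=\diag(\sigma_1^2,\dots,\sigma_p^2)$ the error covariance, we have $\Sigma=AA'+D$ and $\Theta=\Sigma^{-1}$. The loss is
\[
\mathcal L(\hat\Theta)=\max_{1\le j\le p}\|\hat\Theta_j-\Theta_j\|,
\]
where $\Theta_j'$ is row $j$ of $\Theta$. The first two assumptions restate the distributional conditions of CCDS, with the units chosen so that error variances are at most one.

\begin{assum}
(i). The pairs $(f_t,u_t)$ are iid with mean zero, and $Ef_tf_t'=I_K$. (ii). $f_t,u_{1t},\dots,u_{pt}$ are independent. (iii). The variables $u_{jt}$ and $v'f_t$, $\|v\|=1$, have sub-Gaussian norm at most a constant $C_\psi$.
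\end{assum}

\begin{assum}
$c_\sigma\le\sigma_j^2\le1$ for all $j$, where $c_\sigma\in(0,1/2]$ is a constant.
\end{assum}

The next assumption introduces the two parameters that govern the rates.

\begin{assum}
For numbers $L\ge1$ and $\xi>0$,
\[
\max_j\|a_j\|^2\le L,\qquad
\bar\xi:=\min_j\frac{\lambda_K(A_{-j}A_{-j}')}{\|D_{-j}\|}\ge\xi .
\]
\end{assum}

CCDS bound the entries of $A$, which gives $L$ of order $K$. We impose no condition on the ratio of the largest to the smallest factor eigenvalue. Theorem 1 is non-asymptotic. The other results concern sequences of the following kind.

\begin{assum}
$n,p\to\infty$, $p\le n^{C_p}$ for a constant $C_p$, $K/n\to0$, and $L/\xi\to0$.
\end{assum}

Let $\mathcal P$ be the set of Gaussian models that satisfy Assumptions 1--3. Put
\[
\gamma=\frac pn,\qquad \theta=\frac{\xi}{\sqrt\gamma},\qquad
\omega(\theta)=\frac2\pi\arctan\sqrt{\min(\theta,1)}\in(0,1/2],
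\]
and define the rates
\begin{equation}
r_0=\sqrt{\frac{\log p}{n}}+\sqrt{\frac L\xi}\,\min\Big(1,\sqrt{\frac\gamma\xi}\Big),\qquad
r_1(\eta)=\Big(1+\frac{L}{1+\theta^2}\Big)n^{-(1-\eta)\omega(\theta)} .
\end{equation}

Notation: $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|A\|_\infty$ the largest absolute entry. We write $\lambda_k(\cdot)$ and $s_k(\cdot)$ for the $k$-th largest eigenvalue and singular value, $Z^+$ for the Moore--Penrose inverse, and $e_j$ for a coordinate vector. A prime is a transpose without conjugation. $F_{sc}$ is the distribution function of the semicircle law on $[-2,2]$. Constants $c,C$ may depend on $c_\sigma$, $C_\psi$ and, outside Theorem 1, on $C_p$ and $\eta$.

\section{Estimators}

We start from the population formula. The identities below are Lemma 1 of CCDS in a rearranged form.

\begin{lemma}
Let $\bar G_j=I_K+A_{-j}'D_{-j}^{-1}A_{-j}$. Under Assumptions 1--3,

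(i). $\Theta_{j,j}=1/\tau_j^2$, where $\tau_j^2=\sigma_j^2+a_j'\bar G_j^{-1}a_j\in[\sigma_j^2,\sigma_j^2+L/\xi]$.

(ii). $\Theta_{j,-j}=-\alpha_j'/\tau_j^2$, where $\alpha_j=D_{-j}^{-1}A_{-j}\bar G_j^{-1}a_j$ and $\|\alpha_j\|^2\le L/(c_\sigma\xi)$.
\end{lemma}

Here $\alpha_j$ and $\tau_j^2$ are the coefficient and the residual variance in the population regression of outcome $j$ on the others. The first estimator is designed for strong signals.

\begin{definition}[Iterated projection]
Split the sample into parts $Y^{(1)},Y^{(2)}$ of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Let $V$ contain the $K$ leading right singular vectors of $Y^{(1)}$, and let $S=Y^{(2)\prime}Y^{(2)}/n_2$. For a diagonal matrix $d$, set
\[
M(d)=(S-d)V\,[V'(S-d)V]^+\,V'(S-d).
\]
Start from $d=0$ and replace $d$ by the diagonal part of $S-M(d)$ a total of $\lceil\log_2n\rceil$ times. With the final $d$, define
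\[
\hat D=d/(1-K/n_2),\qquad \hat\Theta^{P}=(M(d)+\hat D)^+ .
\]
\end{definition}

The second estimator is designed for weak signals. It needs a filter and a contour. For $N>0$ let
\[
\chi_N(w)=\cosh(N\arccos w).
\]
The two boundary values of $\arccos$ on $(1,\infty)$ differ in sign, so $\chi_N$ is holomorphic on $\Re w>-1$. It decreases on $[0,1]$ and equals $\cos(N\operatorname{arccosh}w)$ on $[1,\infty)$. Also $0\le\Re\arccos w\le\pi/2$ when $\Re w\ge0$. Thus
\begin{equation}\label{chi}
|\chi_N|\le1\ \text{ on }[1,\infty),\qquad |\chi_N|\le e^{N\pi/2}\ \text{ on }\Re w\ge0 .
\end{equation}
Fix $\eta\in(0,1)$ and set
\[
\ell=\lceil2/\eta\rceil,\quad N=(1-1/\ell)\frac{\log n}\pi,\quad
\vartheta=6^{-1/(2\ell)}\min(\theta,1),\quad a=\frac{1-\vartheta}{1+\vartheta}.
\]
The function $\psi(s)=s(4+s^{2\ell})^{-1/(2\ell)}$ maps $\Omega=\{s:\Re s^{2\ell}>-2\}$ holomorphically into the unit disc. The filter is
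\begin{equation}\label{Q}
Q(s)=\frac{e^{-s^2}}{\chi_N(a)}\,\chi_N\Big(a\,\frac{1+\psi(s)}{1-\psi(s)}\Big),\qquad s\in\Omega .
\end{equation}
The contour $\mathcal C$ lies in the upper half-plane. It comes in from infinity along $\arg u=\pi-\pi/(8\ell)$, follows the circle $|u|=2^{1/(4\ell)}$ clockwise, and leaves along $\arg u=\pi/(8\ell)$.

\begin{definition}[Contour estimator]
Let $G_j=Y_{-j}Y_{-j}'/n$. Let $\hat\mu_j$ be its median eigenvalue, and let $\hat\rho_j$ be the interquartile range of its eigenvalues divided by that of $F_{sc}$. For $u\in\mathcal C$ put
\[
\hat R_j(u)=\Big(\frac{G_j-\hat\mu_jI}{\hat\rho_j}-(u+u^{-1})I\Big)^{-1},\qquad
\hat s_j(u)=-\frac{n}{\tr\hat R_j(u)} .
\]
Let $\hat\tau_j^2$ be the point of $[c_\sigma,2]$ nearest to
\begin{equation}\label{tauhat}
\frac1\pi\Im\int_{\mathcal C}Q(\hat s_j(u))\,\frac{y_j'\hat R_j(u)y_j}{n}\,d\hat s_j(u),
\end{equation}
with $\hat\tau_j^2=1$ if this is undefined. Define $\hat\Theta^{C}=\diag(\hat\tau_1^{-2},\dots,\hat\tau_p^{-2})$.
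\end{definition}

Remarks. 1. {\bf Interpretation.} The ratio $y_j'\hat R_jy_j/\tr\hat R_j$ estimates the optimal value of a population ridge regression with a complex penalty proportional to $-\hat s_j$. The estimate is accurate for $|\hat s_j|>1$ away from the real axis, whereas $\tau_j^2$ is the value at zero. The filter carries out this extrapolation. It estimates no factors and does not use $K$.

2. {\bf Off-diagonal entries.} The matrix $\hat\Theta^C$ is diagonal although $\Theta$ is dense. Theorem 3 shows that, when $\xi$ is at most of order $\gamma$, no estimator improves on the resulting error $\sqrt{L/\xi}$ by more than a constant factor.

\section{Uniform Consistency and Optimal Rates}

\subsection{Bounding Estimation Errors: Strong Signal}

\begin{thm}
There are constants $C_0\ge1$ and $C$, depending only on $c_\sigma$ and $C_\psi$, with the following property. Under Assumptions 1--3, if $\xi\ge C_0\max(L,\gamma)$ and $K+\log p\le n/C_0$, then with probability at least $1-C/p$,
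\[
\mathcal L(\hat\Theta^P)\le C\Big(\sqrt{\frac{\log p}n}+\frac1\xi\sqrt{\frac{Lp}{n}}\Big).
\]
\end{thm}

Remarks. 1. {\bf Comparison with CCDS.} The bound in their Theorem 3 is at least of order
\[
K\sqrt{\gamma\log p}\,\sqrt{K/\bar\xi}+d_{2n}\sqrt{K/\bar\xi}+K\sqrt{\log p/n}+\sqrt{K^3/n},
\]
where $d_{2n}=\max_j\|A_{-j}a_j\|$. They assume that every term vanishes and that $d_{2n}$ is nondecreasing. This implies $K+\gamma=o(\bar\xi)$ and $K+\log p=o(n)$, so Theorem 1 applies with $L\asymp K$ and $\xi=\bar\xi$. It divides the first term by $K\sqrt{\bar\xi\log p}$ and the third by $K$, and it removes the other two.

2. {\bf Loadings.} Since $d_{2n}\ge\sqrt{c_\sigma\bar\xi}\max_j\|a_j\|$, the second term vanishes only if $K\max_j\|a_j\|^2\to0$. CCDS note a version of this restriction in their Appendix B. Theorem 1 does not have it.

3. {\bf Many pervasive factors.} If $\xi\asymp p$ and $L\asymp K$, the rate is $\sqrt{\log p/n}$ for all $K\le c\min(n,p)$. This is the rate for a covariance matrix known to be diagonal.

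\subsection{Diagonal Entries under Weak Signal}

\begin{thm}
Fix $\eta\in(0,1)$. Under Assumption 4 with $\xi<C_0\gamma$, with probability tending to one uniformly over $\mathcal P$,
\[
\max_{1\le j\le p}|\hat\tau_j^2-\tau_j^2|\le C\big(L/\xi+r_1(\eta)\big).
\]
\end{thm}

The theorem allows any mixture of factors above, at and below the spectral threshold, together with unknown and unequal error variances.

\subsection{Optimal Estimation of Rows}

Call a sequence $r$ a \emph{lower rate} if
\[
\liminf_{n\to\infty}\ \inf_{\hat\Theta}\ \sup_{\mathcal P}P\big(\mathcal L(\hat\Theta)\ge cr\big)\ge1/4
\]
for some $c>0$, where the infimum is over all estimators. The following is our main result.

\begin{thm}
Let Assumption 4 hold, let $32K\xi\le pL$, and fix $\eta\in(0,1)$.

(i). If $\xi\ge C_0\gamma$, then $\mathcal L(\hat\Theta^P)=O_p(r_0)$ uniformly over $\mathcal P$, and $r_0$ is a lower rate.

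(ii). If $\xi<C_0\gamma$, then $\mathcal L(\hat\Theta^C)=O_p(r_0+r_1(\eta))$ uniformly over $\mathcal P$. If also $K/\log n\to\infty$ or $\theta\ge1$, then $\min\{1,\,r_0+r_1(-\eta)\}$ is a lower rate.

When $L\le K$, the lower rates hold within the subclass $\|A\|_\infty\le1$.
\end{thm}

Remarks. 1. {\bf Scope.} A trace bound shows that $\mathcal P$ is empty unless $c_\sigma K\xi\le pL$. So the condition $32K\xi\le pL$ costs only a constant. In case (ii) it holds automatically for large $n$.

2. {\bf Sharpness.} Part (i) is sharp up to constants. So is part (ii) whenever $r_0$ dominates $r_1(\eta)$. In general, part (ii) determines the exponent but not the subpolynomial factors. For example, let $L$ be bounded, $\theta\in(0,1)$ fixed, $p=n^3$ and $\log n\ll K\ll n$. Then the minimax rate is
\[
n^{-(2/\pi)\arctan\sqrt\theta+o(1)} .
\]

The tolerance $\eta$ multiplies $\omega(\theta)$, so the theorem stays informative as $\theta\to0$. This gives the threshold for consistency. Say that $\Theta$ is \emph{estimable} if some estimator has $\mathcal L(\hat\Theta)\to0$ in probability, uniformly over $\mathcal P$.

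\begin{corollary}
Let Assumption 4 hold, let $K/\log n\to\infty$, and fix $\epsilon\in(0,1)$.

(i). If $L$ is bounded, $\Theta$ is estimable if and only if $\xi\sqrt{n/p}\,\log^2n\to\infty$.

(ii). Suppose $L\to\infty$ and $\limsup\log L/\log n<1/2$, and put
\[
\xi^*=\sqrt{\frac pn}\,\tan^2\Big(\frac{\pi\log L}{2\log n}\Big).
\]
Then $\Theta$ is estimable if $\xi\ge(1+\epsilon)\xi^*$, and it is not if $\xi\le(1-\epsilon)\xi^*$.

(iii). If $L=n^\kappa$ with fixed $\kappa>1/2$, then $\Theta$ is estimable if $\theta\ge n^{(2\kappa-1)/4+\epsilon}$, and it is not if $\theta\le n^{(2\kappa-1)/4-\epsilon}$.
\end{corollary}

As an example, take $\|A\|_\infty\le1$, $L=K=n^{1/3}$ and $p=n^2$. The threshold is $\xi^*=\sqrt n/3$, one third of the spectral threshold. Theorem 3 of CCDS does not apply to these dimensions at any signal strength.

\section{Conclusion}

We have determined how the row-wise error of dense precision matrix estimation depends on the signal when there are many hidden factors. The off-diagonal entries can be estimated with small relative error in the minimax sense once $\xi\gg p/n$. Consistency requires far less, and its threshold is set by the diagonal entries. The weak-signal upper bound is proved only for Gaussian data, and its estimator uses the lower bound $\xi$. We have not determined the subpolynomial factors in that regime.

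\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Bai, J. and S. Ng (2023). Approximate factor models with weaker loadings. \emph{Journal of Econometrics} 235.
\item Baik, J., G. Ben Arous and S. P\'ech\'e (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Annals of Probability} 33.
\item Bing, X., F. Bunea, S. Strimas-Mackey and M. Wegkamp (2021). Prediction under latent factor regression: adaptive PCR, interpolating predictors and beyond. \emph{JMLR} 22.
\item Caner, M., A. Capponi, M. Daniele and M. Stojnic (2025). A non-asymptotic class of dense precision matrix estimators: complexity, signal, and double descent. arXiv:2507.04663, version of September 2026.
\item Deitmar, B. (2025). Estimation of population linear spectral statistics by Marchenko--Pastur inversion. arXiv:2504.03390.
\item Fan, J., Y. Liao and M. Mincheva (2013). Large covariance estimation by thresholding principal orthogonal complements. \emph{JRSS B} 75.
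\item Fan, J., Y. Yan and Y. Zheng (2024). When can weak latent factors be statistically inferred? arXiv:2407.03616.
\item Halko, N., P.-G. Martinsson and J. Tropp (2011). Finding structure with randomness. \emph{SIAM Review} 53.
\item Hong, S., W. Li and G. Pan (2026). High-dimensional precision matrix quadratic forms: estimation framework for $p>n$. arXiv:2601.03815.
\item Kong, W. and G. Valiant (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.
\item Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.
\item Mestre, X. (2008). Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates. \emph{IEEE Transactions on Information Theory} 54.
\item Nualart, D. (2006). \emph{The Malliavin Calculus and Related Topics}, 2nd ed. Springer.
\item Polyanskiy, Y., A. T. Suresh and Y. Wu (2017). Sample complexity of population recovery. \emph{COLT}.
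\item Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. \emph{BIT} 60.
\item Tsybakov, A. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Verzelen, N. and E. Gassiat (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. \emph{Bernoulli} 24.
\item Wang, L. and D. Paul (2014). Limiting spectral distribution of renormalized separable sample covariance matrices when $p/n\to0$. \emph{Journal of Multivariate Analysis} 126.
\item Zhang, A., T. Cai and Y. Wu (2022). Heteroskedastic PCA: algorithm, optimality, and applications. \emph{Annals of Statistics} 50.
\end{list}}

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section*{Appendix A}

Facts B.1--B.5 are stated in Appendix B. Auxiliary symbols are local to each proof.

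\subsection*{Proof of Theorem 1}

Put $\kappa=\sqrt{(K+\log p)/n}$ and $\epsilon=\sqrt{\log p/n}$. Note that $\kappa\le\sqrt{2\gamma}$. The constants below do not depend on $C_0$. We choose $C_0$ last, so $\kappa$, $1/\xi$, $L/\xi$ and $\gamma/\xi$ are as small as needed.

{\bf Step 1. Random bounds.} By Fact B.1, with probability at least $1-C/p$, each half of the sample satisfies $\|F'F/n_i-I\|\le C\kappa$ and $\|U\|\le C(\sqrt n+\sqrt p)$. For the first half,
\[
s_K(F)s_K(A)-\|U\|\le s_K(Y^{(1)})=s_K(Y^{(1)}V)\le\|F\|s_K(A'V)+\|U\| .
\]
Since $s_K(A)^2\ge c_\sigma\xi$, we obtain $s_K(A'V)\ge c\sqrt\xi$. Define $w_j=e_j-V(A'V)^{-1}a_j$. Then $A'w_j=0$ and $\|w_j-e_j\|\le C\sqrt{L/\xi}$.

From now on $F,U$ refer to the second half, and we write $n$ for $n_2$. Let $P_F$ be the projection onto the columns of $F$, and put
\[
\Phi=F'F/n,\quad \Xi_0=U'F(F'F)^{-1},\quad \tilde A=A+\Xi_0,\quad D_*=(1-K/n)D .
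\]
Since $Y^{(2)}=F\tilde A'+(I-P_F)U$,
\begin{equation}\label{dec}
S=\tilde A\Phi\tilde A'+D_*+\mathsf E,\qquad \mathsf E:=U'(I-P_F)U/n-D_* .
\end{equation}
Condition on the first half and on $F$. For a fixed unit vector $x$, the vector $Ux$ has independent sub-Gaussian entries with variance $x'Dx$. Hence $x'\Xi_0v$ has sub-Gaussian norm at most $C/\sqrt n$ for each unit $v$. The Hanson--Wright inequality gives $P(|x'\mathsf Ex|>t)\le2e^{-cn\min(t^2,t)}$.

Let $\mathcal V_j$ be the span of $e_j$ and the columns of $V$. It has dimension at most $K+1$. Nets and a union bound show that, with probability at least $1-C/p$, for all $j$ and all unit $x,x_1\in\mathcal V_j$,
\begin{equation}\label{ev}
\|\Xi_0'x\|+|x'\mathsf Ex_1|\le C\kappa,\qquad |w_j'\mathsf Ew_j|\le C\epsilon,\qquad
\|\Xi_0\|+\|\mathsf EV\|\le C\sqrt\gamma .
\end{equation}
Only the bound on $\|\mathsf EV\|$ needs comment. If $p\le n$, a net of the whole sphere bounds $\|\mathsf E\|$. If $p>n$, use $\|(I-P_F)UV\|^2=n\|V'(\mathsf E+D_*)V\|\le2n$, which gives $\|\mathsf EV\|\le\sqrt{2/n}\,\|U\|+1$. The rest of the proof is deterministic.

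{\bf Step 2. The iteration contracts.} We have $s_K(\tilde A'V)\ge c\sqrt\xi$. Put $T=V(\tilde A'V)^{-1}\Phi^{-1}$, so $\|T\|\le C/\sqrt\xi$. Suppose that $\Delta=D_*-d$ satisfies $\|\Delta\|\le1$, as it does initially. Let $H=\mathsf E+\Delta$ and $\Psi=\Phi^{-1}+T'HT$. Then
\begin{equation}\label{Psi}
\|\Psi-I\|\le C\kappa+C\|\Delta\|/\xi\le1/2 .
\end{equation}
By (\ref{dec}), $(S-d)T=\tilde A+HT$ and $T'(S-d)T=\Psi$. As $T$ and $V$ have the same range,
\begin{equation}\label{Md}
M(d)=(\tilde A+HT)\Psi^{-1}(\tilde A+HT)' .
\end{equation}

Let $\tilde w_j=e_j-V(\tilde A'V)^{-1}\tilde A'e_j$, so that $\tilde A'\tilde w_j=0$. The difference $w_j-\tilde w_j$ is in the range of $V$, and $\tilde A'(w_j-\tilde w_j)=\Xi_0'w_j$. Thus $\|w_j-\tilde w_j\|\le C\kappa/\sqrt\xi$, and $\|\tilde w_j-e_j\|\le1/10$.

The symmetric matrix $S-d-M(d)$ annihilates $V$. Its $j$-th diagonal entry therefore equals its quadratic form at $\tilde w_j$. So the error $\Delta^{\rm new}$ after one update is
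\[
\Delta^{\rm new}_{jj}=(\Delta_{jj}-\tilde w_j'\Delta\tilde w_j)-\tilde w_j'\mathsf E\tilde w_j+\tilde w_j'HT\Psi^{-1}T'H\tilde w_j .
\]
By (\ref{ev}), the three terms are bounded in absolute value by
\[
0.21\|\Delta\|,\qquad C(\epsilon+\kappa^2/\sqrt\xi),\qquad C(\kappa+\|\Delta\|)^2/\xi .
\]
Hence $\|\Delta^{\rm new}\|\le\|\Delta\|/2+C(\epsilon+\kappa^2/\sqrt\xi)\le1$. By induction, the final iterate satisfies
\begin{equation}\label{Dhat}
\|\Delta\|+\|\hat D-D\|\le C(\epsilon+\kappa^2/\sqrt\xi)\le C\kappa .
\end{equation}

{\bf Step 3. Inversion.} Set $\Xi=\Xi_0+HT$ at the final iterate. By (\ref{ev})--(\ref{Dhat}), we have $M(d)=(A+\Xi)\Psi^{-1}(A+\Xi)'$ with
\[
\|\Xi\|\le C\sqrt\gamma,\qquad \max_j\|\Xi'e_j\|\le C\kappa,\qquad \|\Psi-I\|\le C\kappa .
\]
Let $(A_t,\Psi_t,D_t)$, $0\le t\le1$, be the line segment from $(A,I,D)$ to $(A+\Xi,\Psi,\hat D)$. Define $\Gamma_t=\Psi_t+A_t'D_t^{-1}A_t$ and $B_t=D_t^{-1}A_t\Gamma_t^{-1}$. By the Woodbury formula, column $j$ of $(A_t\Psi_t^{-1}A_t'+D_t)^{-1}$ is
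\[
(e_j-B_tA_t'e_j)/(D_t)_{jj}.
\]
Along the segment, $\|\Gamma_t^{-1}\|\le C/\xi$, $\|B_t\|\le C/\sqrt\xi$ and $\|B_tA_t'\|\le C$. Differentiation gives
\[
\dot B_t=(I-B_tA_t')D_t^{-1}\big[\Xi\Gamma_t^{-1}-(\hat D-D)B_t\big]-B_t\Xi'B_t-B_t(\Psi-I)\Gamma_t^{-1}.
\]
So $\|\dot B_t\|\le C(\sqrt\gamma/\xi+\|\hat D-D\|/\sqrt\xi)$. Since $\|A_t'e_j\|\le C\sqrt L$,
\[
\mathcal L(\hat\Theta^P)\le C\big(\|\hat D-D\|+\kappa/\sqrt\xi+\sqrt{L\gamma}/\xi\big).
\]
Finally, $c_\sigma K\xi\le\tr A'A\le pL$ gives $\kappa/\sqrt\xi\le\epsilon+C\sqrt{L\gamma}/\xi$. With (\ref{Dhat}), this proves the theorem. {\bf Q.E.D.}

\subsection*{Proof of Theorem 2}

We argue along an arbitrary sequence of models in $\mathcal P$, which gives uniformity. Note that $\xi\to\infty$ and hence $\gamma\to\infty$. Write $\Lambda^2=1+L/(1+\theta^2)$.

{\bf Step 1. Representation.} Fix $j$ and write $y=y_j$. Let $\lambda_1\ge\dots\ge\lambda_{p-1}$ and $o_1,\dots,o_{p-1}$ be the eigenvalues and eigenvectors of $\Sigma_{-j,-j}$. By Weyl's inequalities, $\lambda_K\ge\xi\|D_{-j}\|$, and $c_\sigma\le\lambda_i\le\|D_{-j}\|$ for $i>K$. Put
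\[
\mu_j=\frac1n\sum_{i>K}\lambda_i,\qquad \rho_j^2=\frac1n\sum_{i>K}\lambda_i^2 .
\]
For $i<p$ let $t_i=\lambda_i/\rho_j$ and $b_i=\sqrt{\lambda_i}\,o_i'\alpha_j$. Let $t_p=0$, $b_p=\tau_j$ and $T=\diag(t_i)$. The standardized population principal components and the standardized regression residual form an $n\times p$ standard Gaussian matrix $Z$. It satisfies $y=Zb$ and $G_j=\rho_jZTZ'/n$.

Use the index $1$ for the first $K$ coordinates and the index $0$ for the rest. Thus $Z=(Z_1,Z_0)$, $T=\diag(T_1,T_0)$ and $b=(b_{(1)},b_{(0)})$. Then
\[
W:=\frac{G_j-\mu_jI}{\rho_j}=W_0+\frac{Z_1T_1Z_1'}n,\qquad W_0=\frac{Z_0T_0Z_0'-(\tr T_0)I}n .
\]
We have $T_1\succeq\theta I$, $\|T_0\|\le C/\sqrt\gamma$ and $\tr T_0^2=n$. By Lemma 1,
\begin{equation}\label{mass}
\sum_{i\le K}b_i^2\le\Sigma_{jj}-\tau_j^2\le L,\qquad
\sum_{K<i<p}b_i^2\le\|\alpha_j\|^2\le CL/\xi,\qquad \|b_{(0)}\|\le C .
\end{equation}

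{\bf Step 2. A resolvent estimate.} Let $R=(W-zI)^{-1}$ and $m(z)=\tr R/n$. For fixed $\kappa\in(0,1)$ let $\mathcal D_\kappa=\{z:\Im z\ge\kappa(1+|z|)\}$. We claim that, with probability tending to one, for all $j$ and all $z,s\in\mathcal D_\kappa$ with $m(z)=-1/s$,
\begin{equation}\label{res}
\Big|\frac{y'Ry}n-\sum_{i=1}^p\frac{b_i^2}{t_i-s}\Big|\le\Lambda^2n^{-1/2+1/(2\ell)}(1+|z|)^2(1+|s|)^2 .
\end{equation}

{\bf Step 2a. Norm bounds.} Fix deterministic $z,s\in\mathcal D_{\kappa/4}$, with no relation between them. Define
\[
J=1+\|W_0\|+\sqrt n\,\|Z_1^+\|+n^{-1/2}\big(\|Z_0T_0\|+\|Z_0b_{(0)}\|+\|y\|/\sqrt L\big).
\]
Every fixed moment of $J$ is bounded for large $n$. For $W_0$, this follows from a net and the Hanson--Wright bound $P(|x'W_0x|>t)\le2e^{-cn\min(t^2,t)}$ for unit $x$. The other terms are covered by Facts B.1 and B.2. In Step 2, $\lesssim$ hides a constant times a fixed power of $J$.

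We have $\|R\|\le C/(1+|z|)$ and $RZ_1T_1Z_1'/n=I-R(W_0-zI)$. Multiplying on the right by $Z_1^{+\prime}$ shows that $\|RZ_1T_1\|\lesssim\sqrt n$, however large $T_1$ is. Hence
\begin{equation}\label{RZT}
\|RZT\|\lesssim\sqrt n .
\end{equation}
Define
\[
v=Ry,\qquad k=b-TZ'v/n,\qquad \varphi=s(sI-T)^{-1}b .
\]
We show that
\begin{equation}\label{vk}
\|v\|\lesssim\sqrt n\,\Lambda,\qquad \|k\|\lesssim(1+|z|)\Lambda,\qquad \|\varphi\|\le C|s|\Lambda .
\end{equation}
If $\theta\le1$, the first bound follows from $\|v\|\le\|R\|\|y\|$. If $\theta>1$, write $v=RZ_0b_{(0)}+RZ_1T_1(T_1^{-1}b_{(1)})$ and use (\ref{RZT}). For the second bound, $\|k_{(0)}\|\le C+\|Z_0T_0\|\|v\|/n$, while
\[
Z_1k_{(1)}=(W_0-zI)v-Z_0b_{(0)} .
\]
The third bound follows from (\ref{mass}), because $|s-t|\ge c(1+t)$ for $t\ge0$.

{\bf Step 2b. Integration by parts.} As a function of $Z$, the vector $v$ has differential
\[
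dv=R\,(dZ)\,k-RZT\,(dZ)'v/n .
\]
Consider the $n\times p$ field $g=v\varphi'/n$. The last display gives
\begin{align*}
\operatorname{div}g&=m(z)\,\varphi'k-v'RZT\varphi/n^2,\\
\|\nabla g\|_F&\le\frac{\|\varphi\|}n\Big(\|R\|_F\|k\|+\frac{\|RZT\|_F\|v\|}n\Big).
\end{align*}
Let $\delta(g)=\tr(Z'g)-\operatorname{div}g$. Then
\begin{equation}\label{calE}
\mathcal E(z,s):=\frac{\varphi'(I+m(z)T)Z'v}n-m(z)\varphi'b=\delta(g)-\frac{v'RZT\varphi}{n^2}.
\end{equation}
The matrices $R$ and $RZT$ have rank at most $n$. So by (\ref{RZT}) and (\ref{vk}), each of $\|g\|_F$, $\|\nabla g\|_F$ and the last term of (\ref{calE}) is $\lesssim(1+|z|)(1+|s|)\Lambda^2/\sqrt n$. Apply Fact B.3 to the real and imaginary parts of $g$. For each fixed $r>2$,
\begin{equation}\label{mom}
\big(E|\mathcal E(z,s)|^r\big)^{1/r}\le C_r(1+|z|)(1+|s|)\Lambda^2/\sqrt n .
\end{equation}

{\bf Step 2c. Uniformity.} The function $\mathcal E$ is holomorphic in $(z,s)$. A disc of radius $\kappa/2$ centred in $\mathcal D_\kappa$ lies in $\mathcal D_{\kappa/4}$. Put $h(z,s)=(1+|z|)^2(1+|s|)^2$. The sub-mean value inequality in each variable gives
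\[
\sup_{\mathcal D_\kappa^2}\frac{|\mathcal E|^r}{h^r}\le C_r\int_{\mathcal D_{\kappa/4}^2}\frac{|\mathcal E|^r}{h^r},
\]
with Lebesgue measure on $\mathbb C^2$. By (\ref{mom}) and $r>2$, the right side has expectation at most $C_r(\Lambda^2/\sqrt n)^r$. Take $r>\max(2,2\ell C_p)$. Markov's inequality and a union bound over $j$ then bound $|\mathcal E|$ by the right side of (\ref{res}), simultaneously in $j,z,s$.

If $m(z)=-1/s$, then $(I+m(z)T)\varphi=b$ and $m(z)\varphi'b=\sum_ib_i^2/(t_i-s)$. So $|\mathcal E|$ is the left side of (\ref{res}), and the claim follows.

{\bf Step 3. Location of the contour.} For $j=1$, Fact B.4 shows that the spectral distribution function of $W_0$ converges uniformly to $F_{sc}$ in probability. A perturbation of rank $K$ changes it by at most $K/n$, so the same holds for $W$.

This extends to all $j$ at once. Indeed, $G_j-G_1$ has rank at most two. Moreover, interlacing with the eigenvalues of $\Sigma$, together with $\lambda_{K+1}(\Sigma)\le1$, gives $|\mu_j-\mu_1|\le1/n$ and $|\rho_j^2-\rho_1^2|\le1/n$. Consequently, uniformly in $j$ and in probability,
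\[
(\hat\mu_j-\mu_j)/\rho_j\to0,\qquad \varrho_j:=\hat\rho_j/\rho_j\to1,\qquad \sup_x|\hat F_j(x)-F_{sc}(x)|\to0,
\]
where $\hat F_j$ is the spectral distribution function of $(G_j-\hat\mu_jI)/\hat\rho_j$.

For $u\in\mathcal C$ we have $\Im(u+u^{-1})\ge c|u|$, and the Stieltjes transform of $F_{sc}$ at $u+u^{-1}$ is $-1/u$. By integration by parts, two Stieltjes transforms at $z$ differ by at most $\pi/\Im z$ times the uniform distance between the distribution functions. Also, the derivative of a Stieltjes transform is at most $(\Im z)^{-2}$ in modulus. Therefore, with probability tending to one, uniformly in $j$ and $u\in\mathcal C$,
\begin{equation}\label{shat}
\hat s_j(u)/u=1+o(1),\qquad |d\hat s_j/du|\le C .
\end{equation}
Now take $z=(\hat\mu_j-\mu_j)/\rho_j+\varrho_j(u+u^{-1})$ and $s=\varrho_j\hat s_j(u)$. Then $\hat R_j(u)=\varrho_jR$ and $m(z)=-1/s$. Both points lie in $\mathcal D_\kappa$ for a $\kappa$ that depends only on $\ell$. So (\ref{res}) yields
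\begin{equation}\label{res2}
\Big|\frac{y'\hat R_j(u)y}n-\sum_i\frac{b_i^2}{t_i/\varrho_j-\hat s_j(u)}\Big|\le C\Lambda^2n^{-1/2+1/(2\ell)}|u|^4 .
\end{equation}

{\bf Step 4. The filter.} Let $\delta_n=1/\chi_N(a)$. We have $\arccos a=2\arctan\sqrt\vartheta=\pi\omega(\vartheta)$. Concavity of $\arctan$ gives $\omega(\vartheta)\ge6^{-1/(4\ell)}\omega(\theta)\ge(1-1/\ell)\omega(\theta)$. Hence
\begin{equation}\label{deltan}
\delta_n\le2e^{-N\arccos a}\le2n^{-(1-\eta)\omega(\theta)} .
\end{equation}
By (\ref{chi}) and (\ref{Q}),
\begin{equation}\label{Qb}
Q(0)=1,\qquad |Q|\le1\text{ on }[0,\infty),\qquad |Q(s)|\le\delta_nn^{1/2-1/(2\ell)}|e^{-s^2}|\text{ on }\Omega .
\end{equation}
For $x\ge0$ we have $\psi(x)\ge5^{-1/(2\ell)}\min(x,1)$. If $i\le K$ and $\varrho_j$ is close enough to one, then $\psi(t_i/\varrho_j)\ge\vartheta$. The argument of $\chi_N$ in the numerator of (\ref{Q}) is then at least one, so
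\begin{equation}\label{Qs}
|Q(t_i/\varrho_j)|\le\delta_ne^{-\theta^2/\varrho_j^2}\le C\delta_n/(1+\theta^2),\qquad i\le K .
\end{equation}

{\bf Step 5. Integration.} The set $\Omega$ contains the disc $|s|<2^{1/(2\ell)}$ and the two sectors $|\arg(\pm s)|\le\pi/(4\ell)$. In these sectors $|e^{-s^2}|\le e^{-c|s|^2}$. In particular, $\Omega$ contains the region between $\mathcal C$ and its mirror image. Since $Q(\bar s)=\overline{Q(s)}$, Cauchy's formula gives
\[
\frac1\pi\Im\int_{\mathcal C}\frac{Q(s)}{t-s}\,ds=Q(t),\qquad t\in\mathbb R .
\]
By (\ref{shat}), the straight-line homotopy from $\mathcal C$ to $\hat s_j(\mathcal C)$ stays in the upper half of this disc and these sectors. So the formula also holds on $\hat s_j(\mathcal C)$.

Insert (\ref{res2}) in (\ref{tauhat}) and use (\ref{shat}) and (\ref{Qb}). The expression (\ref{tauhat}) equals
\[
\tau_j^2+\sum_{i<p}b_i^2\,Q(t_i/\varrho_j)+O(\Lambda^2\delta_n).
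\]
By (\ref{mass}), (\ref{Qb}) and (\ref{Qs}), the sum is $O(L/\xi+\Lambda^2\delta_n)$. Projection onto $[c_\sigma,2]$ does not increase the error. Now (\ref{deltan}) completes the proof. {\bf Q.E.D.}

\subsection*{Proof of Theorem 3}

The upper bound in (i) is Theorem 1. In case (ii), $r_0\ge c\sqrt{L/\xi}$, and Lemma 1 gives
\[
\mathcal L(\hat\Theta^C)\le C\max_j|\hat\tau_j^2-\tau_j^2|+C\sqrt{L/\xi}.
\]
So Theorem 2 gives the upper bound. For the lower bounds, it suffices to treat each term separately. Below, $\epsilon_0$ is a small positive constant, $n$ is large, and error variances equal one unless stated otherwise.

{\bf Step 1. The rate $r_0$.} Choose $K$ disjoint blocks of $\lfloor p/(4K)\rfloor$ outcomes, none containing outcome 1. Let block $k$ load only on factor $k$, with equal loadings whose squares sum to $2\xi$. Each squared loading is at most $16K\xi/p\le L/2$. Reserve $m=\lfloor p/4\rfloor$ further outcomes, again excluding outcome 1. All loadings outside the blocks are zero for now.

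In Steps 1 and 3, every row of $A$ has at most one nonzero entry, with square at most $L/2$, and every column has squared length at least $2\xi$. Hence $\bar\xi\ge2\xi-L/2\ge\xi$. The orthogonal discrete cosine matrix of order $K$ has entries bounded by $\sqrt{2/K}$. Multiplying $A$ by it leaves the law of $Y$ unchanged and gives $\|A\|_\infty\le\sqrt{L/K}$.

First, lower the variance of one reserved outcome to $1-\epsilon_0\sqrt{\log p/n}$. The $m$ resulting models and the original one are separated by $c\epsilon_0\sqrt{\log p/n}$ in the loss. Their Kullback--Leibler divergences from the original are at most $C\epsilon_0^2\log p$. By Fact B.5(i), $\sqrt{\log p/n}$ is a lower rate.

Next, give outcome 1 the loading $\sqrt{L/2}$ on factor 1. Give the reserved outcomes loadings $\pm t$ on that factor, where $t^2=\min(\epsilon_0/n,\xi/m)$. The outcomes that load on factor 1 form an independent block. Its covariance is $I+vv'$ and its precision is $I-vv'/(1+\|v\|^2)$, where $\|v\|^2\le4\xi$ does not depend on the signs. The divergence between two sign patterns is
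\[
\frac n2\cdot\frac{\|v\|^4-(v'\tilde v)^2}{1+\|v\|^2}\le\frac n2\|v-\tilde v\|^2\le2\epsilon_0m .
\]
The Varshamov--Gilbert bound supplies $2^{m/8}$ patterns at mutual Hamming distance at least $m/8$. The first rows of their precision matrices are separated by $ct\sqrt{Lm}/\xi$. This has the order of $\sqrt{L/\xi}\min(1,\sqrt{\gamma/\xi})$. By Fact B.5(i), $r_0$ is a lower rate in both cases of the theorem.

{\bf Step 2. Reduction to one error variance.} From now on $\xi<C_0\gamma$. Suppose that two priors give $\mathcal P$ probability tending to one, have values of $\sigma_1^2$ that differ by $\delta$, and induce laws of $Y$ at total variation distance at most $1/4$. Then $\delta$ is a lower rate. Indeed, if $\delta<2L/\xi$, then $\delta\le Cr_0$ and Step 1 applies. Otherwise Lemma 1 separates the values of $\Theta_{1,1}$ by $\delta/8$, and Fact B.5(ii) applies.

Define $\theta_0\in(0,1)$ by $(1+\eta)\omega(\theta_0)=1/2$. Step 3 obtains $\delta\asymp\min\{1,L/((1+\theta^2)\sqrt n)\}$. Together with Step 1, this proves (ii) when $\theta\ge\theta_0$. Step 4 obtains $\delta\ge c\min\{1,Ln^{-(1+\eta)\omega(\theta)}\}$ when $\theta<\theta_0$, which proves the rest.

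{\bf Step 3. The case $\theta\ge\theta_0$.} Set the loadings of block 1 to zero. On factor 1, give outcome 1 the loading $\sqrt{L/2}$, and give the reserved outcomes iid $N(0,\varsigma)$ loadings, where $\varsigma=4\xi/m\le C/n$. The conditions on $A$ in Step 1 hold with probability tending to one.

Let $f\in\mathbb R^n$ be the first column of $F$. Given $f$, the reserved columns $x_1,\dots,x_m$ of $Y$ are iid with the $N(0,I+\varsigma ff')$ density $\phi_f$. Let $\phi$ be the joint density of $(f,x_1,\dots,x_m)$. The density of $(y_1/\sqrt{L/2},x_1,\dots,x_m)$ is the convolution of $\phi$, in the variable $f$, with $N(0,2\sigma_1^2I/L)$. The other outcomes are independent of these. Write $\Delta_f$ for the Laplacian in $f$. By the heat equation, changing $\sigma_1^2$ by $\delta$ moves the law of $Y$ by at most $(\delta/L)\int|\Delta_f\phi|$ in total variation.

Put $g_i=(\nabla_f\phi_f/\phi_f)(x_i)$ and $h_i=(\Delta_f\phi_f/\phi_f)(x_i)$. Then
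\begin{equation}\label{lap}
\frac{\Delta_f\phi}{\phi}=(\|f\|^2-n)-2\sum_if'g_i+\sum_{i\ne k}g_i'g_k+\sum_ih_i .
\end{equation}
Fourier transformation in $x$ shows that
\[
\nabla_f\phi_f=\varsigma(f'\nabla_x)\nabla_x\phi_f,\qquad
\Delta_f\phi_f=\varsigma\Delta_x\phi_f+\varsigma^2(f'\nabla_x)^2\Delta_x\phi_f .
\]
Let $\mathcal A$ be a homogeneous differential operator in $x$ of order $r\ge1$, whose constant coefficient array has Frobenius norm $b$. Then $\mathcal A\phi_f/\phi_f$ has mean zero and second moment at most $r!\,b^2$ under $\phi_f$. This follows by whitening and Hermite orthogonality, since the covariance is at least $I$. Thus, given $f$, the $g_i$ and $h_i$ are centred, with
\[
E(g_ig_i'\mid f)\preceq2\varsigma^2\|f\|^2I,\qquad E(h_i^2\mid f)\le Cn\varsigma^2(1+\varsigma^2\|f\|^4).
\]
The four terms of (\ref{lap}) therefore have second moments at most
\[
2n,\qquad Cm\varsigma^2n^2,\qquad Cm^2\varsigma^4n^3,\qquad Cm\varsigma^2n .
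\]
Since $m\varsigma^2n\le C\theta^2$, we get $\int|\Delta_f\phi|\le C(1+\theta^2)\sqrt n$. Take $\sigma_1^2\in\{1/2,1/2+\delta\}$ with $\delta=\epsilon_0\min\{1,L/((1+\theta^2)\sqrt n)\}$.

{\bf Step 4. The case $\theta<\theta_0$.} We construct a prior under which $y_1$ is nearly Gaussian given $Y_{-1}$. Its conditional covariance is a rational function of $Y_{-1}Y_{-1}'$, with value $\sigma_1^2$ at infinity. We first find a rational function that is small on the spectrum and large at infinity.

{\bf Step 4a. The rational function.} For a small constant $\iota>0$, put
\[
\bar x=2+\iota,\qquad x_-=2+2\iota,\qquad \vartheta=(1+\iota)\theta,\qquad x_+=\vartheta+1/\vartheta .
\]
We take $\iota$ so small that $\vartheta<1$ and $x_+>x_-$ for all $\theta<\theta_0$. The function $w(x)=\sqrt{(x_+-x)/(x_--x)}$ maps the complement of $[x_-,x_+]$ into the right half-plane. It satisfies $w(\infty)=1$ and increases on $(-\infty,x_-)$. Let
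\[
a=\frac1{w(-\bar x)}=\sqrt{\frac{4+3\iota}{x_++2+\iota}}\le(1+\iota)\frac{2\sqrt\theta}{1+\theta}.
\]
We have $\arcsin(2\sqrt\theta/(1+\theta))=\pi\omega(\theta)$. The function $\arcsin$ is Lipschitz away from one and satisfies $\arcsin x\ge x$. So for small $\iota$, $\arcsin a\le(1+\eta)\pi\omega(\theta)$ for all $\theta<\theta_0$. With $N=(\log n)/\pi$, define
\[
g(x)=\frac{\chi_N(a\,w(x))}{\sqrt n\,(1+w(x))}.
\]
By (\ref{chi}), $|g|\le1/|1+w|\le1$ off the slit. Moreover,
\begin{equation}\label{ginf}
|g|\le n^{-1/2}\text{ on }[-\bar x,\bar x],\qquad
g(\infty)\ge\tfrac14e^{-N\arcsin a}\ge\tfrac14n^{-(1+\eta)\omega(\theta)} .
\end{equation}
Cauchy's formula gives
\[
g(x)=g(\infty)+\int_{x_-}^{x_+}\frac{\nu(t)}{t-x}\,dt,\qquad \nu(t)=\frac1\pi\Im g(t+i0).
\]
On the slit, $|1+w(t)|^{-2}=(t-x_-)/(x_+-x_-)$. Hence $\int|\nu(t)|\,dt/t\le2/\pi<1$.

It follows that the vector $(\int\nu(t)t^{-l-1}dt)_{l=0}^{K-2}$ lies in the convex hull of the points $\pm(t^{-l})_{l=0}^{K-2}$, $t\in[x_-,x_+]$. By Carath\'eodory's theorem, it equals $(\sum_{k=1}^K\nu_kx_k^{-l})_l$ for some $x_k\in[x_-,x_+]$ and real $\nu_k$ with $\sum_k|\nu_k|\le1$. Define
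\[
\tilde g(x)=g(\infty)+\sum_{k=1}^K\frac{\nu_kx_k}{x_k-x}.
\]
Expansion in powers of $x$ gives $|\tilde g-g|\le2\sum_{l\ge K-1}(\bar x/x_-)^l$ on $[-\bar x,\bar x]$. Since $K/\log n\to\infty$,
\begin{equation}\label{gt}
|\tilde g|\le2n^{-1/2}\quad\text{on }[-\bar x,\bar x].
\end{equation}

{\bf Step 4b. The prior.} Write $X=Y_{-1}$, $q=p-1$ and $\rho=\sqrt{q/n}$. Define $\vartheta_k\in[\vartheta,1)$ by $\vartheta_k+1/\vartheta_k=x_k$. For small $\iota$ we have $\vartheta_k\le1-\iota/2$. Put
\[
z_k=q+\sqrt{qn}\,x_k,\qquad H=\diag\big(1/(\rho\vartheta_k)\big).
\]
Let $\mathcal B$ be the set of $q\times K$ matrices $\beta$ such that
\[
(1-\iota/2)H\preceq I-\beta'\beta\preceq(1+\iota/2)H
\]
and every row of $A_{-1}:=\beta(I-\beta'\beta)^{-1/2}$ has length at most one. For $\beta\in\mathcal B$, the matrix $I+A_{-1}'A_{-1}=(I-\beta'\beta)^{-1}$ satisfies
\begin{equation}\label{spk}
(\xi+2)I\preceq\frac{\rho\vartheta}{1+\iota/2}I\preceq(I-\beta'\beta)^{-1}\preceq\rho I .
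\end{equation}
Deleting one row of $A_{-1}$ lowers these eigenvalues by at most one. So $\bar\xi\ge\xi$ for any choice of $a_1$.

Let $\beta$ have columns $\beta_k$. Give it the prior density proportional to
\[
\det(I-\beta'\beta)^{-n/2}\exp\Big(-\frac12\sum_kz_k\|\beta_k\|^2\Big)1_{\mathcal B}(\beta).
\]
This function is bounded on the bounded set $\mathcal B$, which has positive volume by Step 4d. Given $\beta$, the rows of $X$ are $N(0,(I-\beta\beta')^{-1})$. The determinant in their likelihood cancels the determinant in the prior. Therefore, if $\|X'X\|<\min_kz_k$, the posterior of $\beta$ given $X$ is the Gaussian law
\[
\Pi_X=\bigotimes_{k=1}^KN(0,C_k),\qquad C_k=(z_kI-X'X)^{-1},
\]
conditioned on $\mathcal B$. Steps 4c and 4d show that this conditioning is negligible.

{\bf Step 4c. The spectrum of $X$.} Let $W=(XX'-qI)/\sqrt{qn}$. Let $\mathcal G$ be the event that the spectrum of $W$ lies in $[-\bar x,\bar x]$ and its distribution function is uniformly within $\epsilon_n$ of $F_{sc}$. We show that, for some $\epsilon_n\to0$, $P(\mathcal G\mid\beta)\to1$ uniformly over $\beta\in\mathcal B\cup\{0\}$.

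Diagonalize the covariance and use (\ref{spk}). This gives independent standard Gaussian matrices $Z_0$ and $Z_1$, with $q-K$ and $K$ columns, such that
\[
W_0\preceq W\preceq W_0+Z_1Z_1'/n,\qquad W_0=(Z_0Z_0'-qI)/\sqrt{qn}.
\]
By Facts B.2 and B.4, the spectrum of $W_0$ lies in $[-2-o_p(1),2+o_p(1)]$, and its distribution tends to $F_{sc}$. Since $W-W_0$ has rank at most $K=o(n)$, only the largest eigenvalue of $W$ remains to be bounded.

Condition on $Z_0$. The Hanson--Wright inequality and a net in $\mathbb R^K$ give
\[
\big\|Z_1'(\bar xI-W_0)^{-1}Z_1/n\big\|=\frac1n\tr(\bar xI-W_0)^{-1}+o_p(1)
=\int\frac{dF_{sc}(t)}{\bar x-t}+o_p(1).
\]
The last integral is less than one. So $W_0+Z_1Z_1'/n\prec\bar xI$ with probability tending to one.

{\bf Step 4d. $\Pi_X(\mathcal B)\to1$ uniformly on $\mathcal G$.} On $\mathcal G$, the matrix $C_k$ has $q-n$ eigenvalues equal to $1/z_k$. The other $n$ are those of $(x_kI-W)^{-1}/\sqrt{qn}$. Hence
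\[
\|C_k\|\le C/\sqrt{qn},\qquad \|C_k\|_F\le C/\sqrt q .
\]
We have $\int(x_k-t)^{-1}dF_{sc}(t)=\vartheta_k$ and $x_k/\rho\le C/\xi\to0$. Also $x_k\le2/\vartheta_k$. So, uniformly in $k$,
\[
1-\tr C_k=\frac1\rho\Big(\frac{x_k+1/\rho}{1+x_k/\rho}-\vartheta_k+o(1)\Big)=\frac{1+o(1)}{\rho\vartheta_k}.
\]
Thus the mean of $I-\beta'\beta$ under $\Pi_X$ is diagonal, with entries $(1+o(1))H_{kk}$.

For a unit vector $v$, $\beta v\sim N(0,\sum_kv_k^2C_k)$. The Hanson--Wright inequality and a net show that, with probability at least $1-2e^{-K}$,
\[
\|\beta'\beta-E\beta'\beta\|\le C\big(\sqrt{K/q}+K/\sqrt{qn}\big)=o(1/\rho).
\]
Since $H\succeq I/\rho$, the matrix inequalities defining $\mathcal B$ follow.

Each row of $\beta$ has independent centred Gaussian entries with variances at most $C/\sqrt{qn}$. With probability tending to one, all rows therefore have squared length at most $C(K+\log p)/\sqrt{qn}$. Since $\|(I-\beta'\beta)^{-1}\|\le\rho$, the rows of $A_{-1}$ have squared length at most $C(K+\log p)/n\to0$. This proves the assertion. As $\mathcal G$ is nonempty (take $\beta=0$ in Step 4c), it also shows that $\mathcal B$ has positive volume.

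{\bf Step 4e. The two hypotheses.} Let $\zeta=\epsilon_0\min\{L,1/g(\infty)\}$ with $\epsilon_0\le1/32$. Under hypothesis $i\in\{0,1\}$, use the prior above and set
\begin{gather*}
\sigma_1^2=\tfrac12+i\zeta g(\infty),\qquad \varpi_k=\frac L{32}\Big(|\nu_k|+\frac1K\Big)+i\zeta\nu_k\ge0,\\
b_k=\big(\varpi_kx_k\sqrt{qn}/z_k\big)^{1/2},\qquad a_1=(I-\beta'\beta)^{-1/2}b .
\end{gather*}
Then $\sigma_1^2\in[1/2,1]$ and
\[
\|a_1\|^2\le2\sum_k\varpi_kx_k\vartheta_k\le4\sum_k\varpi_k\le L .
\]
So these models belong to $\mathcal P$. A rotation of the factors makes the entries of $a_1$ equal, and all other rows have length at most one. Hence we may take $\|A\|_\infty\le1$ when $L\le K$.

The law of $X$ is the same under both hypotheses. By Lemma 1,
\[
y_1\mid X,\beta\ \sim\ N\big(X\beta b,\ (\sigma_1^2+\|b\|^2)I\big).
\]
Note that $XC_kX'=z_k(z_kI-XX')^{-1}-I$. So on $\mathcal G$, by Step 4d, the law of $y_1$ given $X$ is within $o(1)$ in total variation of $N(0,V_i)$, where
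\[
V_i=\sigma_1^2I+\sum_k\varpi_kx_k(x_kI-W)^{-1}.
\]
Since $x_k(x_kI-W)^{-1}\succeq I/2$, we have $V_0\succeq(L/64)I$. Moreover $V_1-V_0=\zeta\tilde g(W)$. By (\ref{gt}),
\[
\|V_0^{-1/2}(V_1-V_0)V_0^{-1/2}\|_F\le128\,\zeta/L\le128\,\epsilon_0 .
\]
The Gaussian divergence formula and Pinsker's inequality bound the total variation distance between the two laws of $Y$ by $C\epsilon_0+o(1)\le1/4$. By (\ref{ginf}), the two values of $\sigma_1^2$ differ by
\[
\delta=\zeta g(\infty)\ge c\min\{1,Ln^{-(1+\eta)\omega(\theta)}\},
\]
as Step 2 requires. {\bf Q.E.D.}

\subsection*{Proof of Corollary 1}

Assumption 4 gives $r_0\to0$. By the upper bounds, which do not use the condition $32K\xi\le pL$, $\Theta$ is estimable if $r_1(\eta)\to0$ for some $\eta\in(0,1)$. By the lower bound, it is not estimable if, along a subsequence, $\xi<C_0\gamma$ and $r_1(-\eta)$ stays away from zero. In each negative case below, $\theta^2=O(L)=o(\xi)$ along the relevant subsequence. This means $\xi=o(\gamma)$, so the lower bound applies.

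(i). For bounded $L$, either of $r_1(\pm\eta)$ tends to zero exactly when $\omega(\theta)\log n\to\infty$. This is equivalent to $\theta\log^2n\to\infty$.

(ii). Let $\theta^*=\xi^*/\sqrt\gamma$. It stays bounded away from one, and $n^{\omega(\theta^*)}=L$. There is a constant $\epsilon'\in(0,1)$ such that
\[
\omega((1+\epsilon)\theta^*)\ge(1+\epsilon')\omega(\theta^*),\qquad
\omega((1-\epsilon)\theta^*)\le(1-\epsilon')\omega(\theta^*).
\]
Take $\eta$ small. Above the threshold, $r_1(\eta)\le2L^{1-(1-\eta)(1+\epsilon')}\to0$. Below it, $r_1(-\eta)\ge\frac12L^{1-(1+\eta)(1-\epsilon')}\to\infty$.

(iii). Take $\eta$ small. In the first case $\omega(\theta)=1/2$, and $r_1(\eta)\le n^{-(1-\eta)/2}+n^{\eta/2-2\epsilon}\to0$. In the second, $r_1(-\eta)\ge n^{\kappa-(1+\eta)/2}/(1+\theta^2)\to\infty$. {\bf Q.E.D.}

\section*{Appendix B}

\subsection*{Proof of Lemma 1}

Block inversion gives the stated entries of $\Theta$, with $\alpha_j=\Sigma_{-j,-j}^{-1}A_{-j}a_j$ and $\tau_j^2=\sigma_j^2+\|a_j\|^2-a_j'A_{-j}'\alpha_j$. The identity $\Sigma_{-j,-j}D_{-j}^{-1}A_{-j}=A_{-j}\bar G_j$ gives the formula for $\alpha_j$. Then $A_{-j}'\alpha_j=(I-\bar G_j^{-1})a_j$ gives the formula for $\tau_j^2$. Finally, $\bar G_j\succeq\xi I$, so
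\[
c_\sigma\|\alpha_j\|^2\le\alpha_j'D_{-j}\alpha_j\le a_j'\bar G_j^{-1}a_j\le L/\xi .
\]
{\bf Q.E.D.}

\subsection*{Tail Inequalities and Other Tools}

{\bf Fact B.1} (Vershynin, 2018, Sections 4.2 and 4.4, Theorems 4.6.1 and 6.2.1). The constants depend only on the sub-Gaussian norms.

(i). The unit sphere of $\mathbb R^k$ has a $1/4$-net with at most $9^k$ points. The norm of a matrix is at most twice the maximum of its bilinear form over such nets. For a symmetric matrix, the absolute quadratic form suffices.

(ii). If $U$ is $n\times p$ with independent centred sub-Gaussian entries, then $\|U\|\le C(\sqrt n+\sqrt p+t)$ with probability at least $1-2e^{-t^2}$.

(iii). If $F$ is $n\times K$ with independent centred isotropic sub-Gaussian rows, then $\|F'F/n-I\|\le C\max(\delta,\delta^2)$ with probability at least $1-2e^{-t^2}$, where $\delta=(\sqrt K+t)/\sqrt n$.

(iv). (Hanson--Wright.) If $x$ has independent centred sub-Gaussian entries, then
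\[
P(|x'Bx-Ex'Bx|>t)\le2\exp\{-c\min(t^2/\|B\|_F^2,\ t/\|B\|)\}.
\]

{\bf Fact B.2} (Vershynin, 2018, Section 7.3; Halko et al., 2011, Proposition 10.4). Let $Z$ be an $N\times k$ standard Gaussian matrix with $N\ge k+4$. Its singular values are within $\sqrt k+t$ of $\sqrt N$ with probability at least $1-4e^{-ct^2}$. For $t\ge1$,
\[
P\Big(\|Z^+\|\ge\frac{e\sqrt N\,t}{N-k+1}\Big)\le t^{-(N-k)}.
\]

{\bf Fact B.3} (Meyer's inequality; Nualart, 2006, Proposition 1.5.4). Let $Z$ be standard Gaussian in $\mathbb R^N$. Let $g:\mathbb R^N\to\mathbb R^N$ be smooth, with $g$ and $\nabla g$ of polynomial growth. For $r>1$ there is a constant $C_r$, independent of $N$, such that
\[
E|Z'g(Z)-\operatorname{div}g(Z)|^r\le C_r\,E\big(\|g(Z)\|^r+\|\nabla g(Z)\|_F^r\big).
\]

{\bf Fact B.4} (Wang and Paul, 2014, Theorem 2.1 and Remark 2.3). Let $Z$ be $n\times N$ standard Gaussian, with $n\to\infty$ and $N/n\to\infty$. Let $B$ be diagonal with entries in $[c_\sigma,1]$. Then the spectral distribution function of $(ZBZ'-(\tr B)I)/\sqrt{n\tr B^2}$ converges uniformly to $F_{sc}$ in probability. Their theorem assumes that $\tr B/N$ and $\tr B^2/N$ converge, and this version follows by passing to subsequences.

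{\bf Fact B.5} (Tsybakov, 2009, Theorems 2.5 and 2.15).

(i). Suppose that $M+1$ parameters are at mutual distance at least $2s$, and that their laws satisfy $KL(P_i,P_0)\le(\log M)/16$ for all $i$. If $M$ is large enough, every estimator has error at least $s$ with probability at least $1/2$ under one of these laws.

(ii). Suppose that a real parameter is at most $x$ under one prior and at least $x+2s$ under another, each with prior probability $1-o(1)$. If the two mixture laws are at total variation distance $v$, then every estimator has error at least $s$ with worst-case probability at least $(1-v)/2-o(1)$.

\end{document}
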